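# A White-Noise Law for Derivative-Free Tracking Under Unknown-but-Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how accurately the drifting minimizer of a smooth strongly convex function can be tracked from one function value per step, when the disturbance is an arbitrary sequence from a known set. The set may be any shift-invariant symmetric convex set, bounded or not. We show that it is about as harmful as the strongest white Gaussian noise that fits inside it. For a fixed condition number, this gives the minimax error up to the square root of a logarithm, with constants that depend neither on the set nor on the dimension. The lower bound covers all adaptive randomized algorithms. The upper bound is attained by a nonlinear version of Simultaneous Perturbation Stochastic Approximation (SPSA). For drift speed $\delta$, the error is of order $\delta^{1/5}$ under bounded noise, $\delta^{1/3}$ under sinusoids of unknown frequencies, and $\delta^{3/7}$ under disturbances of bounded variation, up to logarithms.**

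## I. INTRODUCTION

Measurement errors in control and signal processing often have no useful statistical description. Interference, sensor offsets and attacks are more naturally described by a set in which they lie [1]. Randomization removes much of their effect. If the test inputs are random and independent of the disturbance, then regression [2], [3] and derivative-free optimization [4] remain consistent under arbitrary bounded noise. The same principle applies to SPSA [5] and allows it to track a moving minimizer [6].

These guarantees see the disturbance through a single number. Akhavan, Pontil and Tsybakov [7] bound its second moment and obtain the rate $d/\sqrt N$ in function value after $N$ measurements in dimension $d$. This rate is optimal for independent noise [7]–[9]. Erofeeva, Granichin, Tursunova, Sergeenko and Jiang [10] propose an accelerated SPSA for tracking. As in [6], they bound only the differences $v_{2n}-v_{2n-1}$, so the disturbance itself may be unbounded.

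That assumption is the starting point of this paper. It confines the disturbance to one particular unbounded convex set, and the paired perturbations of SPSA are matched to that set. What is the best possible error for a general set, and which algorithm attains it?

Related questions have been studied for linear models. Recovery under a convex nuisance set with a given observation matrix is treated in [11]. Randomized designs that are minimax for a linear estimator over a norm ball appear in [12]. Gaussian widths control the removal of structured corruptions from random linear measurements [13]. For noise-free SPSA, time-correlated perturbations and washout filters are analyzed in [14]. To our knowledge, no earlier result characterizes the error of sequential derivative-free optimization for a general disturbance set.

Our contributions are the following:

- We define an effective noise level $\sigma_N$, the largest amplitude of white noise that fits in the set over $N$ steps once fewer than $d/4$ directions are discarded. We prove that it determines the minimax tracking error (Theorem 1).
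- We construct an algorithm that attains this error (Theorem 2). It correlates its perturbations in time, adds white noise to its own measurements, and subtracts the nearest admissible disturbance.
- We prove the matching lower bound (Theorem 3), derive the rates for several classes, and characterize the sets under which tracking is possible at all.

Section II collects the tools and Section III states the problem. Section IV contains the algorithm and the theorems. Section V applies them, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $G$ is a standard Gaussian vector of the appropriate length. A symmetric convex set $W$ has gauge $\|u\|_W=\inf\{s>0:u\in sW\}\in[0,\infty]$. For a symmetric matrix $A$, put

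$$w(A,W)=\mathbb E\sup_{v\in W}\langle G,Av\rangle .$$

We use three standard facts.

*Gaussian identities.* Let $u:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with $u$ and its Jacobian $\partial u$ of polynomial growth. Then [15], [16], with $u$ evaluated at $G$,

$$\mathbb E\langle G,u\rangle=\mathbb E\operatorname{tr}\partial u,\qquad 
\mathbb E\big(\langle G,u\rangle-\operatorname{tr}\partial u\big)^2\le \mathbb E\|u\|^2+\mathbb E\|\partial u\|_F^2. \tag{1}$$

For scalar $\phi$ we also use the Poincaré inequality $\operatorname{Var}\phi(G)\le\mathbb E\|\nabla\phi(G)\|^2$.

*Comparison.* If $M_1M_1^{\rm T}\preceq M_2M_2^{\rm T}$ and $\phi\ge0$ is convex and lower semicontinuous, then Jensen's inequality gives

$$\mathbb E\phi(M_1G)\le\mathbb E\phi(M_2G). \tag{2}$$

*Pisier's $K$-convexity inequality* [17, Ch. 2]. Let $W\subset\mathbb R^n$ be compact, convex and symmetric. If $X(G)$ takes values in $W$ and $M=\mathbb E[X(G)G^{\rm T}]$, then

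$$\big(\mathbb E\|MG\|_W^2\big)^{1/2}\le C\log(2n). \tag{3}$$

## III. PROBLEM STATEMENT

### A. Non-stationary Optimization with a Disturbance Set

Let $f_0,f_1,\ldots$ be functions on $\mathbb R^d$ with minimizers $\theta_t$ and minimum values $f_t^*$. At time $t\ge1$ an algorithm announces an estimate $\hat\theta_t$ and chooses a point $x_t\in\mathbb R^d$. Both are measurable functions of its internal randomness and of $y_1,\ldots,y_{t-1}$. It then observes

$$y_t=f_t(x_t)+v_t .$$

The disturbance $v=(v_1,v_2,\ldots)$ belongs to a known set $\mathcal V$. The functions and the disturbance are fixed in advance. This also covers random sequences that are independent of the algorithm's randomness.

The minimax tracking error is

$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{(f_t),\,v}\ \sup_{t\ge1}\ \big(\mathbb E\|\hat\theta_t-\theta_t\|^2\big)^{1/2}.$$

The middle supremum is over instances that satisfy the assumptions of Section IV and have $\theta_0=0$. An unknown initial position is treated in Theorems 2 and 3.

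### B. Example

A sensor measures the cost associated with a moving target. Four plausible descriptions of its error are:

(a) *Bounded noise:* $|v_t|\le B$.

(b) *Tonal interference:* $v_t=\sum_j b_j\mathbf 1\{t\ge t_j\}\cos(\omega_jt+\varphi_j)$ with $\sum_j|b_j|\le B$. The number of tones, their frequencies, phases and onset times are unknown.

(c) *A baseline with jumps and spikes:* $|v_1|+\sum_t|v_{t+1}-v_t|\le B$.

(d) *Quantization with error feedback:* $|\sum_{t\in I}v_t|\le B$ for every finite interval $I$.

In each class the largest amplitude and the largest successive difference are of order $B$. The assumptions of [6], [7], [10] therefore do not distinguish them. We will see that their minimax errors are all different.

## IV. MAIN RESULT

Fix $0<\mu\le L$ and $\delta>0$, and put $\kappa=L/\mu$.

*Assumption 1.* Each $f_t$ is $\mu$-strongly convex.

*Assumption 2.* Each $\nabla f_t$ is $L$-Lipschitz.

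*Assumption 3.* For all $t$ and $x$,

$$\|\theta_{t+1}-\theta_t\|\le\delta,\qquad \|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le L\delta,\qquad |f^*_{t+1}-f^*_t|\le L\delta^2 .$$

*Assumption 4.* The set $\mathcal V$ is nonempty, convex and symmetric. If $(v_1,v_2,\ldots)\in\mathcal V$, then $(v_2,v_3,\ldots)\in\mathcal V$.

Assumption 3 holds, for example, for a fixed function translated at speed $\delta$.

Let $V_N\subset\mathbb R^N$ be the closure of $\{(v_1,\ldots,v_N):v\in\mathcal V\}$, and let $\|\cdot\|_N$ be its gauge.

**Definition 1 (Effective noise level).** The number $\sigma_N\in[0,\infty]$ is the supremum of all $\sigma\geq 0$ such that

$$\mathbb E\|\sigma PG\|_N^2\le1$$

for some orthogonal projection $P$ of rank greater than $N-d/4$. Put

$$\rho_N=\Big(\frac{d\,\sigma_N}{\mu\sqrt N}\Big)^{1/2},\qquad N_*=\min\{N\ge1:\rho_N\le N\delta\},\qquad \min\emptyset=\infty .$$

For $d\le4$ the definition reduces to $\sigma_N=(\mathbb E\|G\|_N^2)^{-1/2}$. The quantity $\rho_N$ is the accuracy obtainable from $N$ measurements in white noise of standard deviation $\sigma_N$. The horizon $N_*$ balances this accuracy against the drift.

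We write $k=\lceil d/4\rceil$ throughout. Note that $\sigma_N=\infty$ for $N<k$.

### A. Projected-Residual SPSA

The algorithm works in blocks of length $m\ge d$. Let $\mathcal H\subset\mathbb R^m$ be the space of vectors that are constant on each of the $d$ intervals $\{t:(j-1)m/d<t\le jm/d\}$. A *filter* is a symmetric $m\times m$ matrix $A$ with

$$0\preceq A\preceq I/d,\qquad \operatorname{tr}A=1,\qquad A_{tt}\le4/m,\qquad A\mathcal H=\{0\}. \tag{4}$$

Let $V\subset\mathbb R^m$ be a closed convex set that contains every block of the disturbance. Under Assumption 4 we take $V=V_m$. Put $S=A^{1/2}$, and let $\Pi$ be the Euclidean projection onto the closure of $SV$. Choose $\tau>0$ with $\tau\ge2w(A,V)$, and set

$$h=\frac1{208L},\qquad \beta^2=\kappa m^2\delta^2+\frac{d\tau}{L\sqrt m},\qquad b=\frac{\beta\sqrt m}{2\sqrt d}.$$

Start from $\vartheta_0=0$. During block $n=0,1,\ldots$, which consists of the times $nm+1,\ldots,nm+m$, announce the estimate $\vartheta_n$. Draw fresh independent standard Gaussian arrays $Z,Z'\in\mathbb R^{m\times d}$ and $G\in\mathbb R^m$. Number the times of the block by $t=1,\ldots,m$, let a subscript $t$ on a matrix select a row, and compute

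$$\begin{cases}
x_t=\vartheta_n+b\,(SZ)_t+\beta\sqrt{(1-mA_{tt}/4)/d}\;Z'_t,\\
z=S(y+\tau G),\qquad y=(y_1,\ldots,y_m)^{\rm T},\\
r=z-\Pi(z),\\
g=Z^{\rm T}r/b,\\
\vartheta_{n+1}=\vartheta_n-hg .
\end{cases} \tag{5}$$

Each $x_t$ has law $\mathcal N(\vartheta_n,\beta^2I/d)$. The filter determines how these points are correlated in time.

The projection removes the disturbance, but it could also remove the useful signal. The added noise $\tau G$ prevents this: on average, the projection then absorbs at most half of the signal.

*Remark.* Each block requires one convex projection. The best filter minimizes the convex function $w(\cdot,V)$ over the convex set (4).

### B. Convergence Analysis

**Theorem 1 (White-noise law).** Let Assumptions 1–4 hold with $\kappa\ge3$. Then

$$c\,N_*\delta\ \le\ \mathcal E\ \le\ C\Big(\kappa+\sqrt{\log(2N_*)}\Big)N_*\delta .$$

When $N_*<\infty$, the upper bound is attained by algorithm (5) with $m=9N_*$.

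Theorem 1 rests on the next two results and on a duality between filters and white noise (Lemma 2 in the Appendix).

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold, with $\delta=0$ allowed, and let every block of the disturbance lie in $V$. For every filter $A$ with $w(A,V)<\infty$ and every time $t$ in block $n$, algorithm (5) satisfies

$$\mathbb E\|\hat\theta_t-\theta_t\|^2\le2\Big(1-\frac c\kappa\Big)^n\|\theta_0\|^2+C\Big(\kappa^2m^2\delta^2+\frac{d\tau}{\mu\sqrt m}\Big).$$

**Theorem 3 (Lower bound).** Let $\mathcal V$ be nonempty, convex and symmetric, and let $\kappa\ge3$, $R_0\ge0$ and $N\ge1$. For every algorithm, there are $v\in\mathcal V$ and functions satisfying Assumptions 1–3 with $\|\theta_0\|\le R_0$ such that

$$\mathbb E\|\hat\theta_{N+1}-\theta_{N+1}\|^2\ge c\,\min\{R_0+N\delta,\ \rho_N\}^2 .$$

*Proof:* The three theorems are proved in the Appendix.

*Remark (Steady state).* Suppose that $\mathcal V$ is also closed under prepending a zero, as the classes (a)–(d) are. The construction for Theorem 3 with $R_0=0$ can then start after any initial period with $f_t=\mu\|x\|^2$ and $v_t=0$. The lower bound of Theorem 1 thus holds for the worst-case error at every sufficiently late time.

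*Remark (Paired differences).* The condition $|v_{2j}-v_{2j-1}|\le c_v$ of [10] is invariant only under even shifts, but Theorems 2 and 3 apply to it directly. Let $m$ be a multiple of $2d$ and let $e_j$ be the coordinate vectors. Then $A=\frac1m\sum_j(e_{2j}-e_{2j-1})(e_{2j}-e_{2j-1})^{\rm T}$ is a filter with $w(A,V)\le c_v$. It corresponds to the paired perturbations of ordinary SPSA.

## V. RATES FOR PARTICULAR DISTURBANCES

To bound $\sigma_N$ from below, it suffices to exhibit one projection $P$. To bound it from above, take any $A_0\succeq0$ with $\operatorname{tr}A_0=1$ and $\|A_0\|\le1/(2k)$. For $P$ as in Definition 1,

$$\tfrac12\le\operatorname{tr}(A_0P)=\mathbb E\langle PG,A_0G\rangle .$$

The Cauchy–Schwarz inequality then gives

$$\sigma_N\le2\Big(\mathbb E\sup_{v\in V_N}\langle G,A_0v\rangle^2\Big)^{1/2}. \tag{6}$$

**Corollary 1.** Fix $\kappa\ge3$. For the classes of Section III-B, the following orders hold up to constants and powers of a logarithm. The logarithm is $\log(2N)$ for $\sigma_N$ and $\log(2+d+dB/(\mu\delta^2))$ for $\mathcal E$.

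| Class | $\sigma_N$ for $N\ge5d$ | $\mathcal E$ |
|---|---|---|
| (a) bounded | $B$ | $d\delta+(dB/\mu)^{2/5}\delta^{1/5}$ |
| (b) tonal | $B/\sqrt N$ | $d\delta+(dB/\mu)^{1/3}\delta^{1/3}$ |
| (c) bounded variation | $B/N$ | $d\delta+(dB/\mu)^{2/7}\delta^{3/7}$ |
| (d) bounded sums | $B\sqrt{d/N}$ | $d\delta+d^{1/2}(B/\mu)^{1/3}\delta^{1/3}$ |

*Proof:* The following lower bounds on $\sigma_N$ hold for all $N$. In (a)–(c) take $P=I$. Then $B\|G\|_N$ is at most $\|G\|_\infty$, $\|G\|$ and $2\|G\|_1$, respectively. The second of these bounds comes from the discrete Fourier expansion of $G$. In (d), for $N\ge k$, let $P$ subtract the mean on each of $k-1$ nearly equal intervals, with $P=I$ if $k=1$. Every partial sum of $PG$ then has variance at most $CN/d$.

For the upper bounds we use (6).

- In (a) and (b), take $A_0=I/N$. In (b), a net in $\omega$ and a union bound show that $\sup_{t_0,\omega}|\sum_{t=t_0}^N G_te^{i\omega t}|$ has root mean square at most $C\sqrt{N\log(2N)}$.
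- In (c), take $A_0=T^{\rm T}T/(2N-2)$, where $T$ is the first-difference matrix. Then $\langle G,A_0v\rangle\le B\|TG\|_\infty/(2N-2)$.
- In (d), let $2kA_0$ be the projection onto step functions on $2k$ nearly equal intervals. Then $\langle G,A_0v\rangle$ is at most $B$ times the average absolute value of the $2k$ interval means of $G$.

Solving $\rho_N\le N\delta$ and using $N_*\ge k$ gives the last column. ∎

Class (a) is the classical case. In (b) and (c) the nonlinear step of (5) matters. A single tone of amplitude $B$, with independent uniform frequency and phase, has mean zero and covariance $B^2I/2$. Consider any gradient estimate that is linear in the measurements, with coefficients and measurement points independent of the disturbance. Its mean square error under this tone equals its error under white noise of variance $B^2/2$. Such an estimate therefore faces the level $B$, whereas (5) faces $B/\sqrt N$ up to logarithms. A spike of random sign and position gives the same gap in (c).

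**Corollary 2.** Under the conditions of Theorem 1, $\mathcal E<\infty$ if and only if $V_n\ne\mathbb R^n$ for some $n$. In that case $\mathcal E=O(\delta^{1/5}\sqrt{\log(1/\delta)})$ as $\delta\to0$.

*Proof:* If $V_n=\mathbb R^n$ for all $n$, then $N_*=\infty$. Otherwise some $a\ne0$ satisfies $|\langle a,v\rangle|\le1$ on $V_n$. For $N\ge2kn$, apply (6) to the normalized direct sum of $2k$ copies of $aa^{\rm T}$, padded with zeros. This gives $\sigma_N\le2/\|a\|$, so $N_*=O(\delta^{-4/5})$. ∎

Thus tracking is possible exactly when some nonzero finite-impulse-response filter keeps all disturbances in $\mathcal V$ uniformly bounded.

## VI. CONCLUSIONS

Randomization makes an arbitrary disturbance from a shift-invariant symmetric convex set about as harmful as the strongest white noise that the set contains. One geometric quantity determines the minimax tracking error, and a projected-residual version of SPSA attains it.

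The two bounds differ by the factor $\kappa+\sqrt{\log(2N_*)}$. We have not determined the sharp dependence on $\kappa$, which is where momentum of the kind used in [10] may help. The set must be known, and the disturbance may not react to the perturbations. Removing these restrictions remains open.

## APPENDIX

### A. Analysis of the Algorithm

Fix a block and condition on the past. Write

$$f=f_{nm},\quad \theta=\theta_{nm},\quad \vartheta=\vartheta_n,\quad e=\vartheta-\theta,\quad F=f(\vartheta)-f(\theta),\quad D=m\delta .$$

We will use $F\ge\mu\|e\|^2/2$, $\|\nabla f(\vartheta)\|^2\le2LF$ and $\kappa D^2\le\beta^2$. Within the block, $\|\theta_t-\theta\|\le D$ and $\|\nabla f_t-\nabla f\|\le LD$.

**Lemma 1 (One block).**

$$\mathbb E\langle g,e\rangle\ge \frac F2-\frac{L\beta^2}2-LD\|e\|,\qquad \mathbb E\|g\|^2\le104LF+336L^2\beta^2 .$$

*Proof of Lemma 1:*

*Step 1: the mean of $g$.* The map $z\mapsto z-\Pi(z)$ is 1-Lipschitz. It is the gradient of a convex function, namely half the squared distance to $SV$. Its Jacobian $J$ is therefore symmetric and satisfies $0\preceq J\preceq I$ wherever it exists.

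The map $\Pi$ depends only on the component of its argument in the range of $S$. Given $Z$ and $Z'$, the vector $z$ has a density on that range. Hence $J$ exists at $z$ almost surely. Put

$$p_t=(SJS)_{tt}\in[0,A_{tt}].$$

Apply the first identity in (1) to the map $G\mapsto S\Pi(z)$, whose values lie in the closure of $AV$. This gives

$$\tau\,\mathbb E\operatorname{tr}\big(S(I-J)S\big)=\mathbb E\langle G,S\Pi(z)\rangle\le w(A,V)\le\tau/2 .$$

Since $\operatorname{tr}A=1$, we conclude that

$$\mathbb E\sum_tp_t\ge\tfrac12 . \tag{7}$$

Let $Z^i$ be the $i$-th column of $Z$, and let $\Lambda_i$ be the diagonal matrix with entries $\partial_if_t(x_t)$, $t=1,\ldots,m$. The Jacobian of $r$ with respect to $Z^i$ is

$$M_i=b\,JS\Lambda_iS,\qquad\text{with}\qquad \operatorname{tr}M_i=b\sum_tp_t\,\partial_if_t(x_t).$$

As $g_i=\langle Z^i,r\rangle/b$, identity (1) yields

$$\mathbb Eg=\mathbb E\sum_tp_t\nabla f_t(x_t). \tag{8}$$

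So the mean of $g$ is a nonnegative combination of true gradients.

Convexity between $x_t$ and $\theta$, and smoothness between $x_t$ and $\vartheta$, give $\langle\nabla f(x_t),e\rangle\ge F-\frac L2\|x_t-\vartheta\|^2$. Replacing $f$ by $f_t$ on the left changes that side by at most $LD\|e\|$. We have $\mathbb E\|x_t-\vartheta\|^2=\beta^2$ and $0\le p_t\le A_{tt}$, so (7) and (8) give the first claim.

*Step 2: reduction to the residual.* Put

$$\Gamma=\max_t\mathbb E\|\nabla f_t(x_t)\|^2\le3\big(2LF+L^2\beta^2+L^2D^2\big)\le6LF+6L^2\beta^2 .$$

Since $\|J\|\le1$ and $\|S\|\le1$,

$$\|M_i\|_F^2\le b^2\|\Lambda_iS\|_F^2=b^2\sum_tA_{tt}\big(\partial_if_t(x_t)\big)^2 .$$

By Cauchy–Schwarz, $(\operatorname{tr}M_i)^2$ satisfies the same bound. Apply the second part of (1) to each column and sum over $i$:

$$\mathbb E\|g\|^2\le\frac{2d}{b^2}\mathbb E\|r\|^2+4\Gamma=\frac{8d^2}{\beta^2m}\mathbb E\|r\|^2+4\Gamma . \tag{9}$$

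*Step 3: the residual.* Let $s_t=f_t(x_t)$ and $\bar s=\mathbb Es$. The current block $v$ of the disturbance lies in $V$, so

$$\|r\|\le\|z-Sv\|=\|S(s+\tau G)\| .$$

The Poincaré inequality gives $\operatorname{Var}s_t\le\beta^2\Gamma/d$.

To control $\bar s$, take two times $t,t'$ of the block with $\ell=|t-t'|\le m/d$. The function $f_t-f_{t'}$ is $L\ell\delta$-Lipschitz. Its absolute value at $\theta_{t'}$ is at most $L\ell\delta^2+L\ell^2\delta^2/2\le\frac32L(\ell\delta)^2$. The points $x_t$ and $x_{t'}$ have the same law, and $\mathbb E\|x_t-\theta_{t'}\|\le\|e\|+\beta+D$. Therefore

$$|\bar s_t-\bar s_{t'}|\le\Omega:=\frac{LD}d\big(\|e\|+4\beta\big).$$

Thus $\bar s$ is within $\Omega$, in every coordinate, of a vector in $\mathcal H$. Since $S\mathcal H=\{0\}$ and $\|A\|\le1/d$,

$$\mathbb E\|r\|^2\le\tau^2+\frac md\,\Omega^2+\frac{m\beta^2}{d^2}\,\Gamma .$$

Substituting in (9), we obtain

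$$\mathbb E\|g\|^2\le\frac{8d^2\tau^2}{\beta^2m}+\frac{8d\,\Omega^2}{\beta^2}+12\Gamma .$$

The first term is at most $8L^2\beta^2$ by the choice of $\beta$. Since $L^2D^2\le L\mu\beta^2$, the second is at most

$$8L\mu\big(2\|e\|^2+32\beta^2\big)\le32LF+256L^2\beta^2 .$$

The third is at most $72LF+72L^2\beta^2$. Adding the three proves the second claim. ∎

*Proof of Theorem 2:* Lemma 1 with $hL=1/208$ gives

$$\mathbb E\|e-hg\|^2\le\|e\|^2-\tfrac12hF+3hL\beta^2+2hLD\|e\| .$$

We have $F\ge\mu\|e\|^2/2$ and $2LD\|e\|\le\mu\|e\|^2/8+8L\beta^2$. With $\alpha=h\mu/16=1/(3328\kappa)$, it follows that

$$\mathbb E\|e-hg\|^2\le(1-2\alpha)\|e\|^2+176\,\alpha\kappa\beta^2 .$$

Let $e_n=\vartheta_n-\theta_{nm}$. Then $\|e_{n+1}\|^2\le(1+\alpha)\|e_n-hg\|^2+2D^2/\alpha$, and so

$$\mathbb E\|e_{n+1}\|^2\le(1-\alpha)\,\mathbb E\|e_n\|^2+352\,\alpha\kappa\beta^2+2D^2/\alpha .$$

Iterating and using $D^2/\alpha^2\le C\kappa\beta^2$, we get

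$$\mathbb E\|e_n\|^2\le(1-\alpha)^n\|\theta_0\|^2+C\kappa\beta^2 .$$

Within block $n$ the tracking error is at most $\|e_n\|+D$. Finally, $\kappa\beta^2=\kappa^2m^2\delta^2+d\tau/(\mu\sqrt m)$. ∎

### B. Duality Between Filters and White Noise

Extracting a subspace by duality and $K$-convexity is a known technique in convex geometry [17], [18]. Here it links Definition 1 to the algorithm.

**Lemma 2 (Existence of a filter).** Let Assumption 4 hold and let $\sigma_N<\infty$. There is a filter $A$ of length $m=9N$ with

$$w(A,V_m)\le C\log(2N)\,\sigma_N .$$

*Proof of Lemma 2:* Since $\sigma_N<\infty$, we have $N\ge k$, and hence $m\ge d$.

*Step 1: duality.* Consider the nonempty compact convex set of $N\times N$ matrices

$$\mathcal A=\{A_0:0\preceq A_0\preceq I/k,\ \operatorname{tr}A_0=1\}.$$

Let $W_j$ be the intersection of $V_N$ with the Euclidean ball of radius $j$. Let $\mathcal M$ be the convex set of matrices $\mathbb E[X(G)G^{\rm T}]$, where $X$ ranges over measurable maps into $W_j$. Then $w(A_0,W_j)=\sup_{M\in\mathcal M}\operatorname{tr}(A_0M)$. The minimax theorem gives

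$$\min_{A_0\in\mathcal A}w(A_0,W_j)=\sup_{M\in\mathcal M}\ \min_{A_0\in\mathcal A}\operatorname{tr}(A_0M). \tag{10}$$

Fix $M\in\mathcal M$ and suppose that the inner minimum equals $\omega>0$. Then the mean of the $k$ smallest eigenvalues of $(M+M^{\rm T})/2$ is at least $\omega$. Hence $\langle Mu,u\rangle\ge\omega\|u\|^2$ on a subspace of dimension $N-k+1$, and $M$ has at least $N-k+1$ singular values no smaller than $\omega$.

It follows that $MM^{\rm T}\succeq\omega^2P$ for an orthogonal projection $P$ of rank $N-k+1>N-d/4$. By (2) and (3),

$$\mathbb E\|\omega PG\|_N^2\le\mathbb E\|MG\|_{W_j}^2\le C^2\log^2(2N).$$

Definition 1 now gives $\omega\le C\log(2N)\sigma_N$. The same bound therefore holds for (10).

Let $A_0$ be a limit point of the minimizers in (10) as $j\to\infty$. For each fixed $i$, the function $w(\cdot,W_i)$ is continuous and is at most $w(\cdot,W_j)$ for $j\ge i$. So $w(A_0,W_i)$ obeys the bound, and monotone convergence gives

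$$w(A_0,V_N)\le C\log(2N)\,\sigma_N .$$

*Step 2: averaging over shifts.* For $j=0,\ldots,8N-1$, place $A_0$ on the coordinates $j+1,\ldots,j+N$ of $\mathbb R^m$. Let $A_1$ be the average of these $8N$ matrices. Shift invariance and convexity of $w$ give $w(A_1,V_m)\le w(A_0,V_N)$. Also $\operatorname{tr}A_1=1$ and $(A_1)_{tt}\le1/(8N)$.

The shifts form $N$ groups, each consisting of eight matrices with disjoint supports. Therefore $\|A_1\|\le1/(8k)\le1/(2d)$.

*Step 3: removing step functions.* Let $Q$ be the orthogonal projection onto $(A_1\mathcal H)^\perp$, and put $A_2=(A_1QA_1)^{1/2}$. Then $A_2\mathcal H=\{0\}$ and $A_2^2\preceq A_1^2$. The last inequality implies $w(A_2,V_m)\le w(A_1,V_m)$ by (2). It also implies $A_2\preceq A_1$, because the square root is operator monotone.

The trace of $A_2$ is the nuclear norm of $QA_1$. Since $\dim\mathcal H=d$,

$$\operatorname{tr}A_2\ge\operatorname{tr}(QA_1)\ge1-d\|A_1\|\ge\tfrac12 .$$

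The matrix $A=A_2/\operatorname{tr}A_2$ satisfies (4), and $w(A,V_m)\le2w(A_0,V_N)$. ∎

### C. The Lower Bound

The hard functions are localized linear perturbations of a quadratic, in the manner of [4], [8]. A dimension-free radial localization is also used in [9]. The additional difficulty here is that the disturbance vanishes in some directions, so the usual divergence bounds are insufficient.

*Proof of Theorem 3:* We may assume $\sigma_N>0$.

*Step 1: the instance.* Let $\eta$ be smooth and concave on $[0,\infty)$, with $\eta(s)=s$ on $[0,1]$ and $\eta$ constant on $[2,\infty)$. The map $\psi_1(x)=\eta(\|x\|)x/\|x\|$ is the identity on the unit ball, is 1-Lipschitz, and has norm at most 2. Its second derivative, as a bilinear map, has norm at most $K/2$ for an absolute constant $K\ge1$. Indeed, writing $\psi_1(x)=\chi(\|x\|)x$, that norm is bounded by a multiple of $\sup_s(|\chi'(s)|+s|\chi''(s)|)$.

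Choose $\sigma>0$ and a projection $P$ as in Definition 1, with $\mathbb E\|4\sigma PG\|_N^2\le1$. We can take $\sigma\ge\sigma_N/8$ if $\sigma_N<\infty$, and $\sigma$ arbitrarily large otherwise. Put

$$R=\min\Big\{R_0+N\delta,\ \Big(\frac{d\sigma}{32K\mu\sqrt N}\Big)^{1/2}\Big\},\qquad \lambda_t=\min\Big\{1,\frac{R_0+t\delta}R\Big\},$$

and $\psi(x)=KR\,\psi_1(x/(KR))$. It suffices to prove that the mean square error is at least $cR^2$.

Draw $u$ uniformly from the sphere of radius $R$. Independently, draw standard Gaussian vectors $G,G'\in\mathbb R^N$. Set $G'_0=0$ and $G'_t=G'_N$ for $t>N$. Define

$$f_t(x)=\mu\|x\|^2-2\mu\lambda_t\langle u,\psi(x)\rangle+\mu\lambda_t^2R^2+\epsilon G'_t,\qquad (v_1,\ldots,v_N)=\sigma PG .$$

The Hessian of $f_t$ lies between $\mu I$ and $3\mu I$. On the ball of radius $R$ we have $f_t(x)=\mu\|x-\lambda_tu\|^2+\epsilon G'_t$. Hence $\theta_t=\lambda_tu$, $\|\theta_0\|\le R_0$ and $\theta_{N+1}=u$. In one step the minimizer moves by at most $\delta$ and the gradient by at most $2\mu\delta$.

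Choose $\epsilon>0$ so small that the last condition of Assumption 3 holds with probability at least $15/16$. By Markov's inequality, $\|\sigma PG\|_N<1$ with probability at least $15/16$. On that event $\sigma PG$ lies in the relative interior of $V_N$, so it extends to an element of $\mathcal V$. The instance is therefore admissible with probability at least $7/8$.

*Step 2: the likelihood.* Fix the algorithm's internal randomness. The observations $y\in\mathbb R^N$ satisfy

$$y=a(y)+\Phi(y)u+\zeta,\qquad \zeta\sim\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2P+\epsilon^2I .$$

Here $a_t=\mu\|x_t\|^2+\mu\lambda_t^2R^2$, and row $t$ of $\Phi$ is $-2\mu\lambda_t\psi(x_t)^{\rm T}$. Both depend only on $y_1,\ldots,y_{t-1}$. The map $y\mapsto y-a(y)-\Phi(y)u$ thus preserves Lebesgue measure, and $y$ has density

$$p_u(y)=\varphi_\Sigma\big(y-a(y)-\Phi(y)u\big),$$

where $\varphi_\Sigma$ is the density of $\zeta$. This formula defines a probability density for every $u\in\mathbb R^d$, on or off the sphere. Each row of $\Phi$ has norm at most $4K\mu R$, so

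$$\frac{\|\Phi\|_F^2}{\sigma^2}\le\frac{d^2}{64R^2}. \tag{11}$$

We will show that, for an absolute constant $\varepsilon\in(0,1/6]$,

$$\mathbb P\big(\|\hat\theta_{N+1}-u\|\ge\varepsilon R\big)\ge\tfrac14 . \tag{12}$$

*Step 3: the case $d\le4$.* Here $P=I$. By the chain rule and (11), the Kullback–Leibler divergence between $p_u$ and $p_{-u}$ is at most $2d^2/64\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. An estimate cannot be closer than $R$ to both $u$ and $-u$, so (12) follows.

*Step 4: the case $d\ge5$.* Fix $y$. The function $-\log p_u(y)$ is quadratic in $u$, with Hessian $\Lambda=\Phi^{\rm T}\Sigma^{-1}\Phi$. The subspace $\{u:\Phi u\in\operatorname{range}P\}$ has codimension less than $d/4$, and on it $u^{\rm T}\Lambda u\le\|\Phi u\|^2/\sigma^2$. By (11), at most $d/64$ eigenvalues of $\Phi^{\rm T}\Phi/\sigma^2$ exceed $d/R^2$. Therefore $\Lambda$ has $j>d/2$ eigenvalues no larger than $d/R^2$. In particular, $j\ge3$ and $j-2>d/6$.

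Put $\xi=\sqrt d\,u/R$, which is uniform on the sphere $\mathbb S$ of radius $\sqrt d$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Bayes' formula for the auxiliary prior $\gamma$ reads

$$\gamma(\xi)\,p_u(y)=q(y)\,\pi_y(\xi).$$

Here $q$ is a probability density, and $\pi_y$ is a Gaussian density with precision matrix $I+R^2\Lambda/d$. In suitable principal axes, $\pi_y$ is a product density whose first $j$ variances lie in $[1/2,1]$. Each of these $j$ factors is at most $\pi^{-1/2}$.

Let $\mathbb B_y$ be the ball of radius $\varepsilon\sqrt d$ centred at $\sqrt d\,\hat\theta_{N+1}(y)/R$. Since $\gamma$ is constant on $\mathbb S$,

$$\mathbb P\big(\|\hat\theta_{N+1}-u\|\le\varepsilon R\big)=\int q(y)\,\frac{\int_{\mathbb S\cap\mathbb B_y}\pi_y}{\int_{\mathbb S}\gamma}\,dy, \tag{13}$$

where the inner integrals are with respect to surface area. The denominator is the density of the norm of a standard Gaussian vector in $\mathbb R^d$, evaluated at $\sqrt d$. By Stirling's formula it is at least an absolute constant.

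For the numerator, parametrize $\mathbb S$ by $\xi_3,\ldots,\xi_d$ and the polar angle $\phi$ of $(\xi_1,\xi_2)$. The area element is $\sqrt d\,d\phi\,d\xi_3\cdots d\xi_d$. Bound the first $j$ factors of $\pi_y$ by $\pi^{-1/2}$ and integrate out the others. The vector $(\xi_3,\ldots,\xi_j)$ is confined to a ball of radius $\varepsilon\sqrt d$. A ball of radius $s$ in $\mathbb R^l$ has volume at most $(2\pi es^2/l)^{l/2}$. Hence

$$\int_{\mathbb S\cap\mathbb B_y}\pi_y\le2\sqrt d\,\Big(\frac{2e\varepsilon^2d}{j-2}\Big)^{(j-2)/2}\le2\sqrt d\,(6\varepsilon)^{d/6}.$$

For a sufficiently small absolute $\varepsilon$, expression (13) is at most $3/4$ for all $d\ge5$. This proves (12).

*Step 5: conclusion.* Average (12) over the algorithm's randomness. With probability at least $1/4-1/8=1/8$, the instance is admissible and the error is at least $\varepsilon R$. By Fubini's theorem, some fixed admissible instance has mean square error at least $\varepsilon^2R^2/8$. ∎

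### D. Proof of Theorem 1

For each $N<N_*$ we have $\rho_N>N\delta$. Theorem 3 with $R_0=0$ then gives $\mathcal E\ge cN\delta$. This proves the lower bound when $N_*\ge2$, including $N_*=\infty$. If $N_*=1$, it suffices to note that $\mathcal E\ge\delta$, because $\hat\theta_1$ is announced before any measurement.

For the upper bound, let $N=N_*<\infty$. Then $\sigma_N\le\mu N^{5/2}\delta^2/d$. Lemma 2 provides a filter of length $m=9N$ for which

$$\tau=C\log(2N)\,\mu N^{5/2}\delta^2/d$$

satisfies $\tau\ge2w(A,V_m)$. By Assumption 4, every block of the disturbance lies in $V_m$. Theorem 2 with $\theta_0=0$ gives

$$\mathcal E^2\le C\big(\kappa^2+\log(2N)\big)N^2\delta^2 .\qquad∎$$
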